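# The exact cost of few rounds in private distributed functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax risk of federated private estimation in the varying coefficient model depends on the number of communication rounds. There are $S$ servers, each holding $n$ discretely observed curves with $d$ covariates, and all data follow the same law. Let $Q=Sn^2\epsilon^2/d^2$. In the high-privacy regime, with $n\ll d$ and $1\ll Q\ll d$, one round of an arbitrary private protocol is worth exactly $K=\lceil\log Q/\log(d/n)\rceil$ multiplications by the unknown second-moment matrix of the covariates. Away from the jumps of $K$, the minimax risk after $T$ rounds converges to the squared error of the Chebyshev polynomial of degree $KT$. We also find the risk exponent for every $T$. It follows that logarithmically many rounds are needed to reach the optimal rate, and we identify the leading constant. The lower bound reveals noisy sketches of the protocol's own Fisher information, recursively, until arbitrary messages behave like matrix–vector queries.

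*Keywords:* Chebyshev polynomials; Differential privacy; Federated learning; Round complexity; Varying coefficient model.

## 1 Introduction

Xue, Lin and Yu (2024) study functional data held by several servers under federated differential privacy (FDP). Besides $\epsilon$ and $\delta$, their definition has a third parameter, the number $T$ of communication rounds. Their estimators for the functional mean and for the varying coefficient model (VCM) use logarithmically many rounds, and their theory leaves open whether these are needed. For the mean they are not, since Cai, Chakraborty and Vuursteen (2024b) attain the optimal rate in one round.

The question matters when every release by a hospital needs separate approval. It also bears on the view that FDP lies between local and central privacy. A single trusted server needs no interaction. One would therefore like to know how far larger servers can substitute for more rounds.

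We answer this for the VCM. The usual lower bounds control the total Fisher information in the transcript, which is the same for one round as for many, so a different argument is required. Related work is discussed in Appendix A.

### 1.1 List of contributions

Let $m$ be the number of observations per curve, $\alpha$ the smoothness and $\kappa$ the condition number of the covariates. Write
$$Q=\frac{Sn^2\epsilon^2}{d^2},\qquad \rho=\frac nd,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma_D=\frac{4}{(q^{D}+q^{-D})^2},$$
$$R_*=Q^{-1}+(Qm)^{-\alpha/(\alpha+1)}.$$

Our main result, Theorem 4, is summarised in Table 1. The integer $K$ equals one under local privacy and grows through infinitely many phase transitions as $n$ approaches $d$.

**Table 1.** Minimax risk in the setting of Theorem 4.

| Rounds | Minimax risk | Up to a factor |
|---|---|---|
| $T\le c\log d$ | $\gamma_{KT}$ | $1+o(1)$ |
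| any $T$ | $R_*+\max_{L\le K}(1\vee Q\rho^L)^{-2\alpha}q^{2LT}$ | $d^{o(1)}$ |
| unlimited | $R_*$ | $d^{o(1)}$ |

For the upper bound, we give a mechanism with which servers much smaller than the dimension perform several matrix multiplications in one round (Section 3.2).

For the lower bound, we show that no other use of a round does better (Section 3.4). Messages may be arbitrary functions of the data and may have any length. Data may be reused across rounds. The hard instances are well-specified Gaussian models with identically distributed servers.

### 1.2 Notation

Let $[a]=\{1,\dots,a\}$. For a vector, matrix or tensor, $|\cdot|$ is the Euclidean norm of its entries. The operator norm is $\|\cdot\|_{\rm op}$. For random $X$, let $\|X\|_u=(\mathbb E|X|^u)^{1/u}$, and let $\|X\|_{\psi_1},\|X\|_{\psi_2}$ be the Orlicz norms of $|X|$. The orthogonal projections onto a subspace $\mathcal H$ and its complement are $\Pi_{\mathcal H}$ and $\Pi^\perp_{\mathcal H}$.

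Let $\phi_1\equiv1,\phi_2,\dots$ be the Fourier basis of $L^2[0,1]$, and let $\|g\|_{\mathcal W}^2=\sum_\ell\ell^{2\alpha}\langle g,\phi_\ell\rangle^2$. Constants $c,C$ depend only on quantities declared fixed. The symbol $\lesssim_{\log}$ hides powers of $\log(d/\delta)$.

## 2 Private protocols and minimax risks

Server $s\in[S]$ holds a dataset $D_s$ of $n$ records. A record contains all the data of one subject.

**Definition 1.** In round $t\in[T]$ of a $T$-round protocol, the servers independently publish messages $Z_s^t\sim\pi_s^t(\cdot\mid D_s,Z^{<t})$, where $Z^{<t}$ collects all earlier messages. Messages lie in finite sets of arbitrary size. The protocol is $(\epsilon,\delta)$-private if its transcript $Z$ satisfies
$$\mathbb P(Z\in A\mid D)\le e^\epsilon\,\mathbb P(Z\in A\mid D')+\delta$$
for all $A$, whenever the pooled datasets $D,D'$ differ in one record. A public random seed is allowed, with privacy required for each of its values.

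Xue, Lin and Yu (2024) also require a fresh batch of records in each round. Our lower bounds do not need this. Our upper bounds respect it, since each server speaks only once.

For a class $\mathcal P$ of laws with target function $\beta$, the minimax risk is
$$R_T=\inf\ \sup_{P\in\mathcal P}\ \mathbb E\int_0^1|\hat\beta(x)-\beta(x)|^2\,dx .$$
The infimum is over private $T$-round protocols and estimators based on their transcripts.

## 3 Varying coefficient model estimation in $T$ rounds

### 3.1 Problem setup

The $Sn$ records are independent copies of $(G,(X_j,Y_j)_{j\in[m]})$, where
$$Y_j=G^\top\beta(X_j)+U(X_j)+\xi_j,\qquad G\in\mathbb R^d. \tag{1}$$
Fix $\alpha>1$, $\kappa>1$ and $C_0\ge2\sqrt\kappa$. The class $\mathcal P$ is defined by the following assumption.

**Assumption 1.** The variables $G,U,X_1,\dots,X_m,\xi_1,\dots,\xi_m$ are independent.

- **(a)** The $X_j$ have a common unknown density $f$ with $\|f\|_{\mathcal W}\le C_0$ and $1/C_0\le f\le C_0$.
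- **(b)** The unknown matrix $\Sigma=\mathbb E GG^\top$ satisfies $I\preceq\Sigma\preceq\kappa I$, and $\|G^\top v\|_{\psi_2}\le C_0$ for all unit $v$.
- **(c)** $\sum_{i\le d}\|\beta_i\|_{\mathcal W}^2\le1$.
- **(d)** $U$ and the $\xi_j$ are centred, and $\|U\|_{\mathcal W}$ and the $\xi_j$ have $\psi_2$-norm at most $C_0$.

**Assumption 2.** As $d\to\infty$, we have $n=d^{\nu+o(1)}$ and $Q=d^{\chi+o(1)}$ for fixed $\nu\in[0,1)$ and $\chi\in(0,1)$. Further, $\epsilon\le1$, both $m$ and $1/\epsilon$ are bounded by a fixed power of $d$, $\log(1/\delta)=d^{o(1)}$, and $\delta\le d^{-C_1}$ for a sufficiently large constant $C_1$.

Throughout, we set
$$K=\lceil\chi/(1-\nu)\rceil .$$

The range $0<\chi<1$ means $d^2\ll Sn^2\epsilon^2\ll d^3$. There is then enough data to release a $d$-vector accurately, but not the whole matrix $\Sigma$.

*Remark 1.* Model (1) combines the covariates of the VCM in Xue, Lin and Yu (2024) with the random curve $U$ of their mean model. We take sub-Gaussian covariates where they take bounded entries. Their conditions imply (c) up to a constant, because $\mathbb E\|G^\top\beta\|_{\mathcal W}^2\gtrsim\sum_i\|\beta_i\|_{\mathcal W}^2$. They bound the squared truncation bias by $dr^{-2\alpha}$ rather than $r^{-2\alpha}$, so their sparse terms carry larger powers of $d$. We use none of their VCM bounds.

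### 3.2 Private local products

A server with $n\ll d$ records cannot estimate $\Sigma$. It can still form a very noisy unbiased estimate of $\Sigma^LM$ for a public matrix $M$. The next lemma shows that such estimates can be privatised and averaged, and that each extra power costs a factor $d/n$.

**Lemma 1.** Fix an order $L\in[K]$. Let $\psi$ be a public $\mathbb R^k$-valued function of a record, with a known bound $\|\psi\|_{\psi_1}\le\sigma$. In one round, a group of $S/\log^{C}d$ servers can privately produce $\hat M\in\mathbb R^{d\times k}$ with
$$\mathbb E\big|\hat M-\Sigma^{L-1}\mathbb E[G\psi^\top]\big|^2\lesssim_{\log}\frac{\sigma^2k}{Q\rho^{L-1}}.$$
Only the sub-Gaussian part of Assumption 1(b) is used.

Taking $\psi=M^\top G$ estimates $\Sigma^LM$ with small relative error whenever $k\ll Q\rho^{L-1}$. For a single column, this allows $L=K$. For wider matrices it allows fewer multiplications.

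### 3.3 Federated private Chebyshev estimation

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and set
$$P_D(x)=\mathsf T_D\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\mathsf T_D\Big(\frac{\kappa+1}{\kappa-1}\Big)=1-\sum_{j=1}^D\mathsf p_jx^j .$$
Then $\max_{[1,\kappa]}P_D^2=\gamma_D$ and $q^D\le\sqrt{\gamma_D}\le2q^D$. Since the roots are at least one, $\sum_j|\mathsf p_j|\le2^D$.

For $k=1,2,4,\dots$, define
$$y^{(k)}=\frac1m\sum_{j=1}^mY_j\,\big(\phi_\ell(X_j)\big)_{k\le\ell<2k}.$$
Then $\mathbb E[y^{(k)}\mid G]=B^{(k)\top}G$, where $B^{(k)}\in\mathbb R^{d\times k}$ holds the corresponding Fourier coefficients of $f\beta$.

**Algorithm 1** (frequency block $k$, order $L$). Set $T_0=\lceil\sqrt{\log d}\rceil$, $D=1+L(T_0-1)$ and $\hat B=0$. Repeat the following $\lfloor T/T_0\rfloor$ times, with a new group of servers for each use of Lemma 1.

1. In one round, apply Lemma 1 with order one and $\psi=y^{(k)}-\hat B^\top G$. Call the result $\hat M_1$.
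2. In each of the next $T_0-1$ rounds, let $\hat M_j$ be the latest matrix. Apply Lemma 1 with $\psi=\hat M_j^\top G$ and orders $1,\dots,L$ to obtain $\hat M_{j+1},\dots,\hat M_{j+L}$.
3. Replace $\hat B$ by $\hat B+\sum_{j\le D}\mathsf p_j\hat M_j$.

The blocks run in parallel and give an estimate of $f\beta$, which we divide by a private estimate of $f$. For small $T$ we use a single pass with $P_{KT}$.

**Theorem 2.** Under Assumptions 1 and 2, the following hold.

1. Uniformly in $T\ge1$,
$$R_T\le d^{o(1)}\Big\{R_*+\max_{L\in[K]}(1\vee Q\rho^L)^{-2\alpha}q^{2LT}\Big\}.$$
2. There is $c>0$ such that $R_T\le(1+o(1))\gamma_{KT}$ uniformly in $T\le c\log d$.

### 3.4 Optimality and minimax lower bounds

Let $\bar\rho=\rho\,(1\vee n\epsilon^2)$.

**Theorem 3.** Under Assumptions 1 and 2, the following hold.

1. $R_T\gtrsim R_*$ for every $T$.
2. Fix an integer $L\ge1$ and $\eta>0$, with $C_1$ large enough in terms of $L$. Suppose that the integer $k\ge1$ satisfies
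$$Q\bar\rho^L\le kd^{-\eta},\qquad \max\{k,\,Q,\,d\bar\rho\}\le d^{1-\eta}. \tag{2}$$
Then $R_T\ge(1-o(1))\,k^{-2\alpha}\gamma_{LT}$, uniformly in $T\le\log^2d$.

In the hard instance, part of $\beta$ is the image of a known frame under $LT+1$ random rotations. A round can be very informative about a rotation in only a few directions. If those directions were public before the round, the protocol could follow the frame through just one more rotation. The difficulty is that they depend on the unknown parameter, as Lemma 1 illustrates.

We make these directions public by revealing a noisy sketch of the Fisher information. The sketch is itself informative, so we first reveal a sketch of its Fisher information, and so on. Privacy makes the information shrink by about $\bar\rho$ at each step. After $L$ steps it is negligible, so one round passes at most $L$ rotations.

The two theorems match when $\epsilon\lesssim n^{-1/2}$, which is the high-privacy regime of Xue, Lin and Yu (2024). This includes local privacy ($n=1$) with $\epsilon\asymp1$.

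**Theorem 4.** Suppose that Assumptions 1 and 2 hold and $n\epsilon^2\le d^{o(1)}$.

1. If $\chi/(1-\nu)$ is not an integer, then uniformly in $T\le c\log d$,
$$R_T=\frac{1+o(1)}{\mathsf T_{KT}\big(\frac{\kappa+1}{\kappa-1}\big)^2}.$$
2. Uniformly in $T\ge1$,
$$R_T=d^{o(1)}\Big\{R_*+\max_{L\in[K]}(1\vee Q\rho^L)^{-2\alpha}q^{2LT}\Big\}.$$
3. We have $R_T\le d^{o(1)}R_*$ if and only if $T\ge(1-o(1))T_*$, where
$$T_*=\max_{L\in[K]}\frac{\log(1/R_*)-2\alpha\log(1\vee Q\rho^L)}{2L\log(1/q)}\asymp\log d .$$

*Proof.* Here $\bar\rho=d^{o(1)}\rho$. For part 1, combine Theorem 2.2 with Theorem 3.2 at $L=K$ and $k=1$.

For part 2, the upper bound is Theorem 2.1. For the lower bound, use Theorem 3.1, and apply Theorem 3.2 for each $L\in[K]$ with $k=\lceil d^{2\eta}(1\vee Q\rho^L)\rceil$ and arbitrarily small $\eta$. When $T>\log^2d$, the term $R_*$ dominates.

Part 3 follows from part 2 by taking logarithms. ∎

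The rate $R_*$ depends on $S$, $n$ and $\epsilon$ only through $Sn^2\epsilon^2$. With few rounds, federations sharing this value can have very different risks, as Table 2 shows.

**Table 2.** The limit of $R_T$ for $\kappa=9$ and $\chi=0.6$, rounded.

| Server size $n=d^\nu$ | $K$ | $T=1$ | $T=2$ |
|---|---|---|---|
| $0\le\nu<0.4$ | 1 | 0.640 | 0.221 |
| $0.4<\nu<0.7$ | 2 | 0.221 | 0.016 |
| $0.7<\nu<0.8$ | 3 | 0.061 | 0.001 |

The maximum over $L$ in Theorem 4 is specific to functional data. High frequencies carry less signal, but there are more of them, and they admit fewer multiplications per round. They can therefore be the last to converge.

*Remark 2 (Larger $\epsilon$).* Suppose only that $n\epsilon\le d^{1/2-\eta}$ for some $\eta>0$. Theorem 3.2 then applies with $k=1$ and a large fixed $L$. The number of rounds needed to reach $d^{o(1)}R_*$ is thus still of order $\log d/\log(1/q)$. For large $\kappa$ this is $\sqrt\kappa\log d$.

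## 4 Conclusions

The logarithmic number of rounds used by private gradient methods for the VCM cannot be avoided when servers are polynomially smaller than the dimension, in the regime studied here. Local data replace interaction at an explicit integer exchange rate.

Three questions remain. First, when $n\epsilon^2$ grows polynomially, our lower bound has $\bar\rho$ where the upper bound has $\rho$, and it gives no bound on rounds once $n\epsilon\ge\sqrt d$. Second, Lemma 1 uses an extension that we do not know how to compute efficiently for $L\ge2$. Third, we have treated only equal server sizes and privacy budgets.

# Appendices

## A Connections with relevant literature

*Federated private estimation.* Cai, Chakraborty and Vuursteen (2024a) use the van Trees inequality under FDP, and Xue, Lin and Yu (2024) extend the method to several rounds. Theorem 3.1 follows that route. Auddy, Peng and Paul (2026) compare algorithms for M-estimation using one, two or logarithmically many rounds against a common minimax benchmark. Auddy, Cai and Chakraborty (2026) separate non-interactive from two-message protocols when covariates, rather than subjects, are divided between two servers.

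*Interaction under local privacy.* Smith, Thakurta and Upadhyay (2017) raise the question of interaction for convex learning and prove bounds for restricted algorithms. Dagan and Feldman (2020) and Acharya et al. (2022) separate non-interactive from interactive protocols. Joseph, Mao and Roth (2020) obtain a hierarchy in the number of rounds for pointer chasing. These results concern one record per party. They do not address the trade-off between server size and rounds, or exact risks.

*Linear systems.* Chebyshev iteration is optimal among matrix–vector query algorithms by Nemirovski (1992), whose construction is Lemma 5 below. Randomised query lower bounds, including arguments with random rotations, appear in Braverman et al. (2020), Dereziński, Epperly and Meyer (2026) and Shamir (2026). Arjevani and Shamir (2015) prove multi-round distributed bounds under a structural assumption on the algorithm. Our recursive sketching argument is what carries the query picture over to arbitrary private messages.

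*Tools.* Unbiased estimation of polynomials in $\Sigma$ with $n\ll d$ is used by Kong and Valiant (2018). Extending a statistic from typical datasets is a known privacy device (Kasiviswanathan et al., 2013), and our extension adapts the proof of Kirszbraun's theorem. Lemma 6 is in the spirit of Rogers et al. (2016).

## B Technical details for Sections 3.2 and 3.3

We repeatedly use $\|M^\top G\|_{\psi_2}\le C|M|$ for fixed $M$. This follows from Assumption 1(b) and Minkowski's inequality. A quantity is called *negligible* if it is smaller than every fixed power of $1/d$.

### B.1 Proof of Lemma 1

By scaling, take $\sigma=1$. Note that $K=1$ if $\nu=0$, so $L\le n$ for large $d$. Identify each record with the pair $(G,\psi)$.

**Step 1: an unbiased statistic.** A server splits its data into $L$ batches of size $b=\lfloor n/L\rfloor$. Let $\mathbf G_j\in\mathbb R^{b\times d}$ hold the covariates of batch $j$, and let $A_1\in\mathbb R^{b\times k}$ hold the values of $\psi$ in batch 1. Define
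$$N_j=\frac{\mathbf G_{j+1}\mathbf G_j^\top}{\sqrt{bd}},\qquad A_{j+1}=N_jA_j,\qquad F=\frac{\mathbf G_L^\top A_L}{\sqrt d}.$$
By independence of the batches,
$$\mathsf s\,\mathbb EF=\Sigma^{L-1}\mathbb E[G\psi^\top],\qquad \mathsf s^2=\frac d{b^2}\Big(\frac db\Big)^{L-1}.$$

**Step 2: typical datasets.** Let $\mathcal G$ be the compact set of datasets for which every $d^{-1/2}\|\mathbf G_j\|_{\rm op}$, every $\|N_j\|_{\rm op}$ and the norm of every row of every $A_j$ is at most $\Lambda$. If $\Lambda$ is a large enough power of $\log d$, the complement of $\mathcal G$ has negligible probability. Indeed, outside events of negligible probability:

- A net argument gives $\|\mathbf G_j\|_{\rm op}\le C\sqrt d$.
- The row space of $\mathbf G_j$ has dimension at most $b$. The restriction of the independent matrix $\mathbf G_{j+1}$ to it has norm at most $C(\sqrt b+\log d)$, which bounds $N_j$.
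- Given the earlier batches, a row of $A_{j+1}$ has $\psi_2$-norm at most $C|\mathbf G_j^\top A_j|/\sqrt{bd}$. This is at most $C$ times the largest row norm of $A_j$, so the row bounds follow by induction.

Let $D,D'\in\mathcal G$ be at Hamming distance $h=d_H(D,D')$. The rows of $A_j$ and $A_j'$ belonging to changed records each have total norm at most $\Lambda\sqrt h$. The matrices $N_j$ and $N_j'$ agree on entries indexed by two unchanged records. Separating changed from unchanged rows and columns gives
$$|A_{j+1}-A'_{j+1}|\le2\Lambda\sqrt h+\Lambda\big(|A_j-A_j'|+2\Lambda\sqrt h\big).$$
The same argument applies to $F$. Hence, for some $\Delta\lesssim_{\log}1$,
$$|F(D)-F(D')|^2\le\Delta^2d_H(D,D')\qquad\text{on }\mathcal G. \tag{3}$$

**Step 3: extension.** For any dataset $D$, let $\tilde F(D)$ minimise
$$\varphi_D(z)=\max_{D'\in\mathcal G}\big\{|z-F(D')|^2-\Delta^2d_H(D,D')\big\}.$$
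Strong convexity gives $\varphi_D(z)\ge\min\varphi_D+|z-\tilde F(D)|^2$. Changing one record changes $\varphi_D$ by at most $\Delta^2$ everywhere. Adding the inequalities for two neighbouring datasets shows that $\tilde F$ has sensitivity at most $\Delta$.

For $D\in\mathcal G$, (3) gives $\varphi_D(F(D))\le0$, while $\varphi_D(z)\ge|z-F(D)|^2$ for all $z$. Thus $\tilde F=F$ on $\mathcal G$.

The zero dataset lies in $\mathcal G$. So $|\tilde F|\le\Delta\sqrt n$ on $\mathcal G$ and $|\tilde F|\le\Delta n$ everywhere. Since $\mathbb E|F|^2\le d^C$, Cauchy–Schwarz shows that $|\mathbb E\tilde F-\mathbb EF|$ is negligible.

**Step 4: release.** Each server adds Gaussian noise of variance $C\Delta^2\log(2/\delta)/\epsilon^2$ to each entry of $\tilde F$. This is $(\epsilon,\delta)$-private (Dwork and Roth, 2014). It then rounds to a finite grid, with negligible error. Let $\hat M$ be $\mathsf s$ times the average message. Its mean squared error is
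$$\lesssim_{\log}\frac{\mathsf s^2}{S}\Big(n+\frac{dk}{\epsilon^2}\Big)\lesssim\frac{k}{Q\rho^{L-1}}.\qquad∎$$

### B.2 Proof of Theorem 2

We may assume $T\le C\log d$, since beyond this $q^{2T}\le R_*$. Then $O(\log^2d)$ groups of servers suffice, and these are available because $S\ge Q$.

**Preliminaries.** We use the standard inequalities $\|gg'\|_{\mathcal W}\le C\|g\|_{\mathcal W}\|g'\|_{\mathcal W}$ and $\|g\|_\infty\le C\|g\|_{\mathcal W}$. They give $|B^{(k)}|\le Ck^{-\alpha}$ and $\sup_x|\beta(x)|\le C$.

Let $\zeta=1+\|G^\top\beta+U\|_{\mathcal W}$, so that $\|\zeta\|_{\psi_2}\le C$. Given $(G,U)$, the mean of $y^{(k)}$ has norm at most $C\zeta k^{-\alpha}$, and each centred coordinate has $\psi_2$-norm at most $C\zeta/\sqrt m$. Therefore
$$\|y^{(k)}\|_{\psi_1}\le C\sigma_k,\qquad \sigma_k=k^{-\alpha}+\sqrt{k/m}.$$

Use the dyadic blocks $k\le r=Q^{1/(2\alpha)}\wedge(Qm)^{1/(2\alpha+2)}$. Then
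$$r^{-2\alpha}+\sum_{k\le r}\frac{k\sigma_k^2}{Q}\lesssim R_*. \tag{4}$$

In round one, apply Lemma 1 with order one to each block, with $G$ replaced by a fixed unit vector and each $Y_j$ by $1$. After truncation to $[1/C_0,C_0]$, this gives $\hat f$ with $\mathbb E\|\hat f-f\|_{L^2}^2\lesssim_{\log}R_*$. For any estimate $\hat g$ of $f\beta$,
$$\|\hat g/\hat f-\beta\|_{L^2}\le C\|\hat g-f\beta\|_{L^2}+C\|\hat f-f\|_{L^2}. \tag{5}$$

**Part 1.** Fix a small $\eta>0$. For block $k$, let $L$ be the largest element of $[K]$ with $k\le Q\rho^{L-1}d^{-\eta}$. It exists because $k\le\sqrt Q$.

Consider one pass of Algorithm 1. Write $B=B^{(k)}$ and $e=\|\hat B-B\|_2$ at the start of the pass. Lemma 1, applied conditionally on the past, gives
$$\|\hat M_1-\Sigma(B-\hat B)\|_2\le\iota_1(\sigma_k+e),\qquad \|\hat M_{j+i}-\Sigma^i\hat M_j\|_2\le\iota\|\hat M_j\|_2 .$$
Here $j$ is an index used in step 2, $i\le L$, $\iota_1^2\lesssim_{\log}k/Q$, and $\iota_1\le\iota=d^{-\eta/3}$. By induction,
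$$\|\hat M_j-\Sigma^{j-1}\hat M_1\|_2\le C^j\iota\|\hat M_1\|_2\qquad(j\le D).$$
The matrix $\sum_j\mathsf p_j\Sigma^{j-1}=\Sigma^{-1}(I-P_D(\Sigma))$ has operator norm at most 2. So the error after the pass is at most
$$\sqrt{\gamma_D}\,e+2\iota_1(\sigma_k+e)+C^D\iota\{e+\iota_1(\sigma_k+e)\}\le3q^De+3\iota_1\sigma_k .$$
The inequality holds for large $d$ because $D=O(\sqrt{\log d})$.

There are $\lfloor T/T_0\rfloor=O(\sqrt{\log d})$ passes, so iterating gives
$$\mathbb E|\hat B-B|^2\le d^{o(1)}\big(k^{-2\alpha}q^{2LT}+k\sigma_k^2/Q\big).$$
If $L<K$, then $k>Q\rho^Ld^{-\eta}$ by maximality. If $L=K$, then $Q\rho^L\le d^{o(1)}$. In both cases $k^{-2\alpha}\le d^{2\alpha\eta}(1\vee Q\rho^L)^{-2\alpha}$ for large $d$. Sum over blocks, use (4) and (5), and let $\eta\to0$.

**Part 2.** Since $(K-1)(1-\nu)<\chi$, we can fix $\eta>0$ with $Q\rho^{K-1}\ge d^{5\eta}$. Treat the first $\lfloor d^\eta\rfloor$ frequencies as one block, with response $y$ and coefficient matrix $B$. Then $\|y\|_{\psi_1}\le Cd^{\eta/2}$.

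In round one, apply Lemma 1 with $\psi=y$ and orders $1,\dots,K$ to obtain $\hat M_1,\dots,\hat M_K$. In the remaining rounds, continue as in step 2 of Algorithm 1 with $L=K$. As above,
$$\|\hat M_j-\Sigma^jB\|_2\le C^jd^{-\eta}\qquad(j\le KT).$$

Let $\hat g$ have Fourier coefficients $\sum_{j\le KT}\mathsf p_j\hat M_j$. It is within $C^{KT}d^{-\eta}$ of $(I-P_{KT}(\Sigma))f\beta$ in root mean square, truncation error included. The root mean squared error of $\hat f$ is at most $d^{-\eta}$. Since $\|\beta\|_{L^2}\le1$,
$$\big(\mathbb E\|\hat g/\hat f-\beta\|^2_{L^2}\big)^{1/2}\le\sqrt{\gamma_{KT}}+C^{KT}d^{-\eta}.$$
For $T\le c\log d$ with $c$ small, the last term is $o(q^{KT})$. ∎

## C Technical details for Section 3.4

We bound Bayes risks, so we may fix the public seed. In a parametric submodel, the likelihood of $Z^{\le t}$ is $\prod_s\mathcal L_s^t(\theta)$, where
$$\mathcal L_s^t(\theta)=\int\prod_{t'\le t}\pi_s^{t'}(Z_s^{t'}\mid D_s,Z^{<t'})\,P_\theta(dD_s). \tag{6}$$
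The same factorisation shows that the datasets $D_s$ are independent given $\theta$ and $Z^{\le t}$. Lemmas 5–8 are proved in Section C.3.

### C.1 Proof of Theorem 3.1

Take $G\sim N(0,I)$, $f\equiv1$, $U=0$, $\xi_j\sim N(0,1)$ and $\beta=\sum_{\ell\le r}B_\ell\phi_\ell$. The score $H$ of one record has covariance $mI_{dr}$. Lemma 6 with $b=1$ gives $\|\mathbb E[H\mid Z]\|_2\le C\epsilon\sqrt m$.

The score of the transcript is the sum of these conditional means over all records. Terms from different servers are uncorrelated, by conditional independence. So the Fisher information of the transcript has trace at most $CSn^2\epsilon^2m$.

Give the $dr$ coefficients independent squared-cosine priors on $[-w,w]$, with $w^2=1/(dr^{2\alpha+1})$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared number of parameters divided by the sum of the traces of the data and prior information. Thus
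$$R_T\gtrsim\frac{(dr)^2}{Sn^2\epsilon^2m+(dr)^2r^{2\alpha}}.$$
The choice $r=\lceil(Qm)^{1/(2\alpha+2)}\rceil$ gives the second term of $R_*$.

For the first term, take $r=1$, $\xi_j=0$ and $U$ a constant function with an $N(0,1)$ value. The same calculation applies with $m$ replaced by 1. ∎

### C.2 Proof of Theorem 3.2

Set
$$J=LT+1,\qquad p=\lfloor d/J\rfloor,\qquad \tau=d^{-\eta/(4L+4)},\qquad \lambda=\tau^2p^2,\qquad h=\lceil\tau p\rceil .$$
Write $N=Sn^2\epsilon^2=Qd^2$ and $\bar n=d\bar\rho$. Note that $p=d^{1-o(1)}$ and $k\le h$.

**Step 1: construction of a class of distributions.** Let $\mathsf A\in\mathbb R^{J\times J}$ and $\mathsf c\in\mathbb R^J$ be given by Lemma 5. Let $\theta=(W_1,\dots,W_J)$ consist of independent Haar orthogonal $p\times p$ matrices. Fix $V_0\in\mathbb R^{p\times k}$ with orthonormal columns, and put $V_j=W_jV_{j-1}$.

Split the first $Jp$ covariates into $J$ blocks of size $p$. The other covariates are independent standard normal with zero coefficients, and we ignore them. Let $G\sim N(0,\Sigma)$, where $\Sigma$ is symmetric and block tridiagonal with
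$$\Sigma_{jj}=\mathsf A_{jj}I_p,\qquad \Sigma_{j,j-1}=\mathsf A_{j,j-1}W_j .$$
This is the conjugate of $\mathsf A\otimes I_p$ by the block diagonal matrix with blocks $W_j\cdots W_1$. Hence $I\preceq\Sigma\preceq\kappa I$.

Let $B\in\mathbb R^{Jp\times k}$ have blocks $\mathsf c_jV_j$, so its columns $B_\ell$ are orthonormal. Let $\zeta\sim N(0,I_k)$ and $\sigma^2=k^{-2\alpha-1}$, and take
$$\beta=\sigma\sum_{\ell\le k}B_\ell\phi_\ell,\qquad U=\sigma\sum_{\ell\le k}\zeta_\ell\phi_\ell,\qquad f\equiv1,\qquad \xi_j=0 .$$
Assumption 1 holds. Each record is a function of $(G,y)$, where $y=B^\top G+\zeta$, and of observation times whose law does not involve $\theta$. After integrating out those times, the transcript is private with respect to the Gaussian records $(G,y)$.

Because $\mathsf A\mathsf c$ is a multiple of $e_1$, the only nonzero block of $\operatorname{Cov}(G,y)=\Sigma B$ is $(\mathsf A\mathsf c)_1W_1V_0$. Also $\operatorname{Cov}(y)=(1+\mathsf c^\top\mathsf A\mathsf c)I_k$. So the covariance $\Gamma(\theta)$ of $(G,y)$ is an **affine** function of $\theta$, with Lipschitz constant at most $2\kappa$ in $|\cdot|$. Since $\|B\|_{\rm op}=1$, we have $\Gamma(\theta)\succeq I/4$.

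Use this affine formula to extend the Gaussian model to the open set of matrix tuples on which $\Gamma\succ0$. All gradients below are Euclidean, and $\nabla_j$ is the gradient in $W_j$. On this set, each function in (6) is either identically zero, or positive and smooth.

**Step 2: auxiliary observations.** Given $\theta$ and $Z^{<t}$, the messages of round $t$ are independent, with laws $p_\theta^{s,t}(z)=\mathcal L_s^t/\mathcal L_s^{t-1}$. Define the vector
$$\Phi_{t,0}(\theta)=\Big(2\sqrt{p^{s,t}_\theta(z)}\Big)_{s,z}.$$
As a function of $\theta$, it is determined by $Z^{<t}$.

For a smooth array-valued function $\Phi$ with scalar entries $\Phi^a$, stack all the matrices $\nabla_j\Phi^a$ and $(\nabla_j\Phi^a)^\top$ vertically. Call the result $\mathsf B[\Phi]$. It has $p$ columns and satisfies $|\mathsf B[\Phi]|^2=2|\nabla\Phi|^2$. For $i\in[L]$, define
$$\Phi_{t,i}=\lambda^{-1/2}\,\Omega_{t,i}\,\mathsf B[\Phi_{t,i-1}],\qquad O_{t,i}=\Phi_{t,i}(\theta)+\Xi_{t,i}\in\mathbb R^{4p\times p}.$$
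The matrices $\Omega_{t,i}$ and $\Xi_{t,i}$ have $4p$ rows and standard normal entries. They are independent of each other, of $\theta$ and of the transcript. Put $O_{t,0}=Z^t$.

The protocol does not see these auxiliary variables. In the analysis we reveal every $\Omega_{t,i}$ at the start.

Averaging over $\Omega_{t,i}$ gives $\mathbb E|\nabla^u\Phi_{t,i}|^2=(8p/\lambda)\,\mathbb E|\nabla^{u+1}\Phi_{t,i-1}|^2$. By Lemma 7,
$$\mathbb E|\nabla\Phi_{t,i}|^2\le CN\Big(\frac{\bar n}{\tau^2p}\Big)^i,\qquad 0\le i\le L .$$
For large $d$, (2) gives $\bar n\le\tau^2p$ and $N/h\le\lambda$. Also $\tau^{2L+2}=d^{-\eta/2}$. Therefore
$$\mathbb E|\nabla\Phi_{t,i}|^2\le Ch\lambda\quad(i<L),\qquad \mathbb E|\nabla\Phi_{t,L}|^2\le k\lambda. \tag{7}$$

**Step 3: each sketch locates the informative directions of the next observation.** For $0\le i<L$, let $\mathcal H_{t,i}\subset\mathbb R^p$ be spanned by the top $h$ right singular vectors of $O=O_{t,i+1}$. Write $\mathsf B=\mathsf B[\Phi_{t,i}](\theta)$ and $\Pi=\Pi^\perp_{\mathcal H_{t,i}}$.

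Given $\mathsf B$, the rows of $O$ are independent $N(0,\mathsf C)$ vectors, where $\mathsf C=I+\mathsf B^\top\mathsf B/\lambda$. With probability at least $1-2e^{-p/8}$, a $4p\times p$ standard Gaussian matrix has all its singular values in $[\sqrt p/2,4\sqrt p]$ (Davidson and Szarek, 2001). On that event, $(p/4)\mathsf C\preceq O^\top O\preceq16p\,\mathsf C$.

It follows that, for unit $x\perp\mathcal H_{t,i}$, the value $x^\top\mathsf Cx$ is at most 64 times the $(h+1)$th largest eigenvalue of $\mathsf C$. Hence $\|\mathsf B\Pi\|_{\rm op}^2\le64(\lambda+|\mathsf B|^2/h)$ on the event. Off the event we use the bound $|\mathsf B|^2$. By (7),
$$\mathbb E\|\mathsf B\Pi\|^2_{\rm op}\le C\lambda. \tag{8}$$

Fix $j$, and let $\Psi_{t,i}$ be $\nabla_j$ of the log-likelihood of $O_{t,i}$ given $Z^{<t}$ and the $\Omega$'s. We claim that
$$\mathbb E\|\Pi\Psi_{t,i}\Pi\|_{\rm op}\le C\tau p\log p\quad(i<L),\qquad \mathbb E|\Psi_{t,L}|\le\sqrt k\,\tau p. \tag{9}$$

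For $i\ge1$ we have $\Psi_{t,i}=\sum_a\Xi_{t,i}^a\nabla_j\Phi_{t,i}^a$. The second bound in (9) is then immediate from (7).

For the first bound, we use the following inequality (Tropp, 2016). If $X=\sum_sX_s$ is a sum of independent centred $p\times p$ matrices, and $v=\|\mathbb EX^\top X\|_{\rm op}\vee\|\mathbb EXX^\top\|_{\rm op}$, then
$$\mathbb E\|X\|_{\rm op}\le C\sqrt{v\log p}+C\log p\,\big(\mathbb E\max_s\|X_s\|_{\rm op}^2\big)^{1/2}.$$
For a Gaussian series the last term can be dropped (Tropp, 2015, Theorem 4.1.1).

Apply this to $\Pi\Psi_{t,i}\Pi$, conditionally on $\theta$, $Z^{<t}$, the $\Omega$'s and $O_{t,i+1}$. There are two cases.

- If $i\ge1$, it is a Gaussian series with $v\le\|\mathsf B\Pi\|_{\rm op}^2$.
- If $i=0$, then $\Psi_{t,0}=\sum_s\Psi^s$ is a sum of independent centred message scores. They satisfy $\sum_s\mathbb E[\Psi^{s\top}\Psi^s]=\sum_a(\nabla_j\Phi^a_{t,0})^\top\nabla_j\Phi_{t,0}^a$, and the same identity with transposes exchanged. So again $v\le\|\mathsf B\Pi\|_{\rm op}^2$.

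In the second case, Lemma 7 and (2) also give, unconditionally,
$$\big(\mathbb E\max_s|\Psi^s|^2\big)^{1/2}\le\Big(\sum_s\mathbb E|\Psi^s|^4\Big)^{1/4}\le C(N\bar n)^{1/4}\le C\tau p .$$
Taking expectations and using (8) proves (9).

**Step 4: one rotation at a time.** List the observations in the order
$$O_{1,L},\dots,O_{1,0},\ \ O_{2,L},\dots,O_{2,0},\ \ \dots,\ \ O_{T,L},\dots,O_{T,0}.$$
Call $O_{t,i}$ *major* if $i<L$. There are $J-1$ major observations. For $0\le r\le J-1$, let $\mathcal F_r$ be generated by the $\Omega$'s and the longest initial segment of the list that contains $r$ major observations.

Let $\mathcal H_r$ be the sum of the spaces $\mathcal H_{t,i}$ over those $r$ major observations. Then $\mathcal H_0=\{0\}$ and $\dim\mathcal H_r\le Jh$. Each $\mathcal H_{t,i}$ is computed from the observation immediately before $O_{t,i}$. Therefore **$\mathcal H_r$ is $\mathcal F_{r-1}$-measurable** for $r\ge1$.

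Define
$$e_r=\sup_{\mathcal E}\,k^{-1/2}\,\|\Pi_{\mathcal E}V_{r+1}\|_2 .$$
The supremum is over random subspaces of dimension at most $2Jh$ that are determined by $\mathcal F_r$ and $W_{r+2},\dots,W_J$.

Fix such an $\mathcal E$. Write $W=W_{r+1}$ and $\mathcal K=(\mathcal H_r+W\mathcal H_r)^\perp$. Then
$$V_{r+1}=W\,\Pi_{\mathcal H_r+W^\top\mathcal H_r}V_r+\Pi_{\mathcal K}WV_r. \tag{10}$$
For $r=0$ the first term vanishes. For $r\ge1$, the space $\mathcal H_r+W^\top\mathcal H_r$ is admissible in the definition of $e_{r-1}$. So the first term has $\|\cdot\|_2$-norm at most $\sqrt k\,e_{r-1}$.

For the second term, apply Lemma 8, conditioning on $\mathcal F_r$ and on all rotations other than $W$. The score in $W$ is the sum of the $\Psi_{t,i}$, with $j=r+1$, over the initial segment. Let $\Psi'$ collect the major terms and $\Psi''$ the others. Enlarging $\mathcal H_{t,i}$ to $\mathcal H_r$ can only decrease the operator norms in (9). Hence
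$$k^{-1}\,\mathbb E|\Pi_{\mathcal E}\Pi_{\mathcal K}WV_r|^2\le\frac{2Jh+CJ\tau p\log p}{p-2Jh}\le CJ\tau\log p .$$
With $e_{-1}=0$, (10) now gives $e_r\le e_{r-1}+C\sqrt{J\tau\log p}$. Consequently,
$$e_{J-1}\le CJ^{3/2}\sqrt{\tau\log p}=o(1).$$

**Step 5: the risk.** Given an estimator $\hat\beta$, form the $p\times k$ matrix of its first $k$ Fourier coefficients in block $J$. Let $\mathcal E$ be the column span of this matrix. It is $\mathcal F_{J-1}$-measurable and has dimension at most $k\le h$.

The corresponding true coefficients are $\sigma\mathsf c_JV_J$. So the Bayes risk is at least
$$\sigma^2\mathsf c_J^2\,\mathbb E|\Pi_{\mathcal E}^\perp V_J|^2\ge\sigma^2\gamma_{LT}\,k\,(1-e_{J-1}^2)=(1-o(1))\,k^{-2\alpha}\gamma_{LT}.\qquad∎$$

### C.3 Auxiliary results

**Lemma 5.** For $J\ge2$ there are a symmetric tridiagonal $J\times J$ matrix $\mathsf A$ with spectrum in $[1,\kappa]$ and a unit vector $\mathsf c$ such that $\mathsf A\mathsf c$ is a multiple of $e_1$ and $\mathsf c_J^2=\gamma_{J-1}$.

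*Proof.* Let $D=J-1$, and let $x_0<\dots<x_D$ be the points of $[1,\kappa]$ at which $P_D(x_i)=(-1)^i\sqrt{\gamma_D}$. Lagrange interpolation gives $P(0)=\sum_iw_iP(x_i)$ for all $P$ of degree at most $D$, where $w_i$ has sign $(-1)^i$. Taking $P=P_D$ shows that $\sum_i|w_i|=\gamma_D^{-1/2}$.

Let $\mathsf A=\operatorname{diag}(x_i)$, and let $\mathsf c$ be the unit vector with squared entries $\sqrt{\gamma_D}\,|w_i|$. If $P$ has degree at most $D$ and $P(0)=1$, Cauchy–Schwarz gives $|P(\mathsf A)\mathsf c|^2\ge\gamma_D$, with equality for $P_D$. So $\mathsf c$ has squared distance $\gamma_D$ from the span of $\mathsf A\mathsf c,\dots,\mathsf A^D\mathsf c$.

The vectors $\mathsf A\mathsf c,\dots,\mathsf A^J\mathsf c$ are linearly independent. In their Gram–Schmidt basis, $\mathsf A$ is tridiagonal and both stated properties hold. ∎

**Lemma 6.** Let $X$ consist of $b$ independent records with law $\mu$, and let the finite-valued output $Z$ be $(\epsilon,\delta)$-private, with $\epsilon\le1$. Put $a=2(1\vee b\epsilon^2)$. Suppose that the centred vector $H(X)$ satisfies $\|\langle M,H\rangle\|_a\le A$ for all unit $M$. Then, for $u\ge1$,
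$$\|\mathbb E[H\mid Z]\|_u\le C(1\wedge\epsilon\sqrt b)A+C(b\delta)^{1/(2u)}\|H\|_{2ua}.$$

*Proof.* Let $r_i=\mathbb P(z\mid x_{\le i})/\mathbb P(z\mid x_{<i})$, with $r_i=1$ if the denominator is zero. The posterior density of $X$ with respect to $\mu^{b}$ is $r=\prod_ir_i$.

Clip $r_i$ to $[e^{-\epsilon},e^\epsilon]$ and normalise it to a density $r_i'$ in $x_i$. Then $r_i'\in[e^{-2\epsilon},e^{2\epsilon}]$. By privacy, clipping changes $r_i$ by at most $2\delta$ in $L^1(\mu)$, on average over $(X_{<i},Z)$. Normalising at most doubles this. With $g=\prod_ir_i'$, telescoping gives
$$\mathbb E\int|r-g|\,d\mu^b\le4b\delta .$$

For $x\in[0,1]$, Taylor's formula gives $\int(r_i')^{1+x}d\mu\le1+Cx\epsilon^2$. Hence $\int g^{1+x}d\mu^b\le e^{Cxb\epsilon^2}$ for every $z$. In particular, the $L^{a/(a-1)}(\mu^b)$-norm of $g$ is at most $C$. If $b\epsilon^2\le1$, then also $\int(g-1)^2d\mu^b\le Cb\epsilon^2$. Since $H$ is centred, Hölder's inequality gives
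$$\Big|\int Hg\,d\mu^b\Big|\le C(1\wedge\epsilon\sqrt b)A .$$

Finally, by Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\Big(\int|H|\,|r-g|\,d\mu^b\Big)^u\le2^u(4b\delta)^{1/2}\Big(\mathbb E\int|H|^{2u}(r+g)\,d\mu^b\Big)^{1/2}.$$
The last expectation is at most $C\|H\|_{2ua}^{2u}$. ∎

**Lemma 7.** In the setting of Section C.2, for every $\theta$ in the support of the prior and $1\le i\le L+1$,
$$\mathbb E_\theta|\nabla^i\Phi_{t,0}|^2\le CN\bar n^{\,i-1},\qquad \mathbb E_\theta|\nabla\log p_\theta^{s,t}(Z_s^t)|^4\le C(n\epsilon)^4 .$$

*Proof.* Let $\varphi_\theta$ be the density of one server's $n$ Gaussian records, and let $H_i=\nabla^i\varphi_\theta/\varphi_\theta$. This tensor is centred. We first show that, for unit tensors $M$ and $a\ge2$,
$$\|\langle M,H_i\rangle\|_a\le C\{a(n+a)\}^{i/2}. \tag{11}$$

Differentiating a centred Gaussian density in the covariance direction $\Delta$ is the same as applying $\frac12\langle\Delta,\nabla_x^2\rangle$. Let $g$ be the whitened data matrix, with $n$ columns. Because $\Gamma$ is affine in $\theta$,
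$$\langle M,H_i\rangle=\langle M'\otimes I_n^{\otimes i},\mathrm{He}_{2i}(g)\rangle .$$
Here $\mathrm{He}_{2i}$ is the Hermite tensor of order $2i$, and each $I_n$ pairs two consecutive record indices. The tensor $M'$ is obtained by applying $\Delta\mapsto\frac12\Gamma^{-1/2}\,\partial\Gamma[\Delta]\,\Gamma^{-1/2}$ in each slot of $M$, so $|M'|\le C$.

We use Gaussian decoupling (Arcones and Giné, 1993). If $g=(2i)^{-1/2}\sum_{j\le2i}g_j$ with independent standard Gaussian $g_j$, then
$$\mathrm{He}_{2i}(g)=(2i)^i\,\mathbb E[g_1\otimes\dots\otimes g_{2i}\mid g].$$
By Jensen's inequality, it suffices to bound $\|\langle M',\bigotimes_{j\le i}g_{2j-1}g_{2j}^\top\rangle\|_a$. For a matrix $M_0$, conditioning on $g_2$ and using Minkowski's inequality gives
$$\|\langle M_0,g_1g_2^\top\rangle\|_a\le C\sqrt a\,\|M_0g_2\|_a\le C\sqrt{a(n+a)}\,|M_0| .$$
Apply this to one independent factor at a time, using Minkowski's inequality in $L^{a/2}$. This proves (11).

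The transcript up to any round is private with respect to the data of server $s$, and
$$\nabla^i\mathcal L_s^t/\mathcal L_s^t=\mathbb E_\theta[H_i\mid Z^{\le t}].$$
Apply Lemma 6 with $b=n$, so that $a\le2n$ and $an=2\bar n$. By (11), $\|H_i\|_{2ua}\le d^C$ for fixed $u$. The term involving $\delta$ is therefore absorbed when $C_1$ is large. For $u\le2L+2$ we obtain
$$\|\nabla^i\mathcal L_s^t/\mathcal L_s^t\|_u^2\le Cn^2\epsilon^2\,\bar n^{\,i-1}. \tag{12}$$
Since $p^{s,t}_\theta=\mathcal L_s^t/\mathcal L_s^{t-1}$, the case $i=1$, $u=4$ proves the second claim.

By the chain rule, $\nabla^i\sqrt{p_\theta^{s,t}}\big/\sqrt{p_\theta^{s,t}}$ is a fixed linear combination of tensor products of the tensors in (12), at times $t$ and $t-1$, with permuted indices. The orders in each product sum to $i$. By Hölder's inequality and $n^2\epsilon^2\le\bar n$, its second moment is at most $Cn^2\epsilon^2\bar n^{\,i-1}$. Summing over $s$ proves the first claim. ∎

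**Lemma 8.** Suppose that, given a $\sigma$-field $\mathcal F$, the orthogonal $p\times p$ matrix $W$ has density $e^{\ell(W)}$ with respect to Haar measure. Assume that $\ell$ is smooth near the orthogonal group, and write $\nabla\ell(W)=\Psi'+\Psi''$.

Let $V\in\mathbb R^{p\times k}$ have orthonormal columns, and let $\mathcal H,\mathcal E$ be subspaces with $\max\{2\dim\mathcal H,\dim\mathcal E\}\le h'<p$. Assume that $V$, $\mathcal H$ and $\mathcal E$ are $\mathcal F$-measurable. With $\mathcal K=(\mathcal H+W\mathcal H)^\perp$,
$$\frac1k\,\mathbb E|\Pi_{\mathcal E}\Pi_{\mathcal K}WV|^2\le\frac{h'+2\,\mathbb E\|\Pi_{\mathcal H}^\perp\Psi'\Pi_{\mathcal H}^\perp\|_{\rm op}+2k^{-1/2}\,\mathbb E|\Psi''|}{p-h'}.$$

*Proof.* Condition on $\mathcal F$ and on $W\Pi_{\mathcal H}$. This fixes $\mathcal K$, whose dimension is $p'\ge p-h'$. Haar measure conditioned on $W\Pi_{\mathcal H}$ is invariant under left multiplication by rotations of $\mathcal K$.

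Let $\bar V=\Pi_{\mathcal K}WV$, and let $\Pi$ be the projection onto $\Pi_{\mathcal K}\mathcal E$. Since the columns of $\bar V$ lie in $\mathcal K$, we have $|\Pi_{\mathcal E}\bar V|\le|\Pi\bar V|$. Put $F(W)=\frac12|\Pi\bar V|^2$.

Take an orthonormal basis $(u_a)$ of $\mathcal K$. Let $A_{ab}=u_au_b^\top-u_bu_a^\top$, and let $\partial_{ab}$ be the derivative at $x=0$ along $W\mapsto e^{xA_{ab}}W$. Under this flow $\bar V$ becomes $e^{xA_{ab}}\bar V$. Direct differentiation gives
$$\sum_{a<b}\partial_{ab}^2F=\operatorname{rank}(\Pi)\,|\bar V|^2-p'|\Pi\bar V|^2,$$
$$\sum_{a<b}(\partial_{ab}F)A_{ab}=\Pi\bar V\bar V^\top-\bar V\bar V^\top\Pi=:A .$$
By invariance, each $\partial_{ab}(e^\ell\,\partial_{ab}F)$ integrates to zero. Summing over $a<b$ gives, under the conditional law,
$$p'\,\mathbb E|\Pi\bar V|^2=\operatorname{rank}(\Pi)\,\mathbb E|\bar V|^2+\mathbb E\langle\nabla\ell,AW\rangle .$$

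The first term on the right is at most $h'k$. For the second, $A$ is supported on $\mathcal K$, which is orthogonal to both $\mathcal H$ and $W\mathcal H$. Hence $AW=\Pi_{\mathcal H}^\perp AW\Pi_{\mathcal H}^\perp$. Since $\|\bar V\|_{\rm op}\le1$, the matrix $AW$ has nuclear norm at most $2k$ and satisfies $|AW|\le2\sqrt k$. Thus
$$\langle\nabla\ell,AW\rangle\le2k\,\|\Pi_{\mathcal H}^\perp\Psi'\Pi_{\mathcal H}^\perp\|_{\rm op}+2\sqrt k\,|\Psi''| .$$
Take expectations and divide by $k(p-h')$. ∎
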